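# Uniform Error Estimates for Ritz Approximations with Restricted Range

Claude

*Autonomous unpublished manuscript*

Hager [13] bounded the error in Ritz approximations to convex control problems by comparing them with piecewise polynomials of restricted range. These comparison functions are uniformly accurate, but the Ritz solution inherits a bound only in the energy norm. We show that uniform accuracy is also inherited for the energy $\int|\nabla v|^2+\sigma v^2$, with constant $\sigma\ge0$, zero boundary values and quasi-uniform simplicial grids. The restriction may be a two-sided bound on nodal values or, under a mild condition on the grid at the boundary, a one-sided bound at every point. The degree and the dimension are arbitrary, and neither an angle condition nor convexity of the domain is needed.

Section 1 states the problem. Section 2 proves a weak maximum principle relative to an arbitrary set of nodes. Section 3 treats projections onto sets with restricted range. Section 4 derives uniform convergence rates for bound preserving schemes and obstacle problems, assuming that the solution is regular and that the grids extend to a larger convex domain.

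## 1. The Problem and Earlier Work

Let $\mathcal T$ be a finite conforming family of closed simplices in $R^d$, and let $\Omega$ be the interior of their union. We assume:

$$\text{each } T\in\mathcal T \text{ has diameter at most } h \text{ and contains a ball of radius } \theta h. \tag{1.1}$$

Let $S^h$ be the space of continuous piecewise polynomials of degree at most $k\ge1$, and let $S_0^h$ consist of those vanishing on $\partial\Omega$. For a constant $\sigma\ge0$, put

$$a(v,w)=\int_\Omega \nabla v\cdot\nabla w+\sigma vw .$$

The same integral over $T$ is written $a_T$. The supremum norms over $T$ and $\Omega$ are $|\cdot|_T$ and $\|\cdot\|_\infty$. Unless stated otherwise, $c$ denotes positive constants depending only on $d$, $k$ and $\theta$. In particular, **$c$ is independent of $h$, $\sigma$ and $\Omega$.**

The nodes $x_i$ are the points whose barycentric coordinates are multiples of $1/k$, and $I$ is Lagrange interpolation at these nodes. We write $v=\sum v_i\varphi_i$, where $\{\varphi_i\}$ is either the Lagrange basis or the Bernstein basis. In both cases, the coefficients with $x_i\in T$ depend only on $v|_T$, their maximum modulus is equivalent to $|v|_T$, and they all equal 1 if $v|_T=1$.

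We consider nonempty sets $K$ of two kinds:

**(A)** $K=\{v\in S_0^h: g_i\le v_i\le f_i \text{ at all interior nodes}\}$, where infinite bounds are allowed.

**(B)** $K=\{v\in S_0^h: v\ge g \text{ on } X\}$, where $X\subset\Omega$ and $g:X\to R$ are arbitrary. The choice $X=\Omega$ is allowed.

With (B) we always assume:

$$\text{an element or face whose vertices all lie on }\partial\Omega\text{ is contained in }\partial\Omega. \tag{1.2}$$

Every grid satisfies (1.2) after one barycentric subdivision.

Let $P$ be the projection onto $K$ in the inner product $a$. Our basic estimate is

$$\|v-Pv\|_\infty\le c\,\min_{z\in K}\|v-z\|_\infty\qquad\text{for all } v\in S_0^h. \tag{1.3}$$

Energy estimates for such problems go back to Falk [10], Mosco and Strang [19], and Brezzi, Hager and Raviart [5]. The uniform estimates of Baiocchi [1] and Nitsche [21] for the obstacle problem concern linear elements and rest on the discrete maximum principle [8]; see also Christof [6]. That principle restricts the angles of the grid and generally fails for higher degrees [15]. Without constraints, a weak maximum principle was proved by Schatz [24] for polygons and by Leykekhman and Li [18] for convex polyhedra in $R^3$. A constrained problem needs more, since its active nodes form an unknown set with no regularity. Theorem 2.5 gives one constant for all such sets. It also covers nonconvex polyhedra in every dimension.

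Projections onto sets of kinds (A) and (B) are used as bound preserving discretizations by Barrenechea, Georgoulis, Pryer and Veeser [3] and by Kirby and Shapero [17], who prove energy estimates. Barrenechea and Chaumont-Frelet [2] obtained the optimal $L^2$ order for linear elements in one dimension and left the general case open. Results 1–3 below give order $k+1$ in the uniform norm, with a logarithm when $k=1$, for $W^{k+1,\infty}$ solutions and extendable grids. Proposition 4.4 shows that an $L^2$ estimate of order two in terms of the $H^2$ norm is false in the plane.

Several ingredients are classical. Weighted norms come from Natterer [20] and Nitsche [21], and superapproximation from Nitsche and Schatz [22]. Testing with a Green function times the solution is familiar from elliptic systems [14]. Lemma 2.1 is a variant of inequalities for the Fisher information [11, 16]. The step that we believe to be new is to use as weight a Green function with weak absorption near the active constraints, and to control its second derivatives by Lemma 2.1. This requires no information about the shape of the active set.

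## 2. Abstract Uniform Estimates

A dilation reduces $h$ to 1 and replaces $\sigma$ by $\sigma h^2$. We therefore take $h=1$ in this section and put $\tau=(1+\sigma)^{1/2}$. The first two lemmas construct the weight. In them, integrals are taken over a flat torus.

**LEMMA 2.1.** *Every smooth positive function $\chi$ on a flat torus of dimension $d$ satisfies*

$$\int\frac{|D^2\chi|^2}{\chi}\le c\int\frac{(\Delta\chi)^2}{\chi}, \tag{2.1}$$

*where $c$ depends only on $d$.*

*Proof.* Put $\psi=\log\chi$, $A=\int\chi|D^2\psi|^2$ and $B=\int\chi|\nabla\psi|^4$. Integration by parts gives

$$B=\int|\nabla\psi|^2\nabla\psi\cdot\nabla\chi=-\int\chi\left(|\nabla\psi|^2\Delta\psi+2\nabla\psi^TD^2\psi\nabla\psi\right)\le c\sqrt{AB}.$$

Hence $B\le cA$. With subscripts denoting derivatives, two more integrations by parts give

$$A=-\sum_{i,j}\int\psi_j(\chi\psi_{ij})_i=-\int\nabla\chi\cdot\nabla\left(\tfrac12|\nabla\psi|^2+\Delta\psi\right)=\int\Delta\chi\left(\tfrac12|\nabla\psi|^2+\Delta\psi\right).$$

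By the Schwarz inequality and $B\le cA$, it follows that $A\le c\int(\Delta\chi)^2/\chi$. Since $D^2\chi=\chi(D^2\psi+\nabla\psi\nabla\psi^T)$, the left side of (2.1) is at most $2A+2B$. ■

Fix a smooth radial function $\eta\ge0$, supported in the unit ball, with integral 1. Put $\eta_R(x)=R^{-d}\eta(x/R)$ and $N_R=\eta_R*\eta_R$.

**LEMMA 2.2.** *Let $R\ge2$ and $0<\kappa\le R^{-2}$. On a torus of period at least $100R$, let $x_0$ be a point and $\Sigma$ a nonempty compact set. There are smooth functions $\chi>0$, $\nu\ge0$ and $H\ge0$, with $\nu$ supported within distance 1 of $\Sigma$, such that:*

$$-\Delta\chi=N_R(\cdot-x_0)-\eta_R*\nu,\qquad N_R(\cdot-x_0)\le c\chi, \tag{2.2}$$

$$\int\nu=1,\qquad \nu\le c\kappa\chi,\qquad \int_\Sigma\chi\le c/\kappa, \tag{2.3}$$

$$\chi(x)\le c\chi(y)\ \text{ if } |x-y|\le3R,\qquad |\nabla\chi|\le c\chi/R, \tag{2.4}$$

$$|D^2\chi(x)|^2\le c\,\chi(x)R^{-d}\int_{B(x,R)}H,\qquad \int H\le cR^{-2}. \tag{2.5}$$

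*The constants depend only on $d$.*

*Proof.* Choose a smooth $V$ with $0\le V\le\kappa$, equal to $\kappa$ on $\Sigma$ and supported within distance 1 of $\Sigma$. Put $\phi=\eta_R(\cdot-x_0)$ and solve

$$-\Delta\chi_0+V\chi_0=\phi .$$

The operator is coercive because $V\not\equiv0$. The solution is smooth, and it is positive by the strong maximum principle. Integrating the equation gives $\int V\chi_0=1$.

Let $\zeta$ solve $-\Delta\zeta+\zeta=\eta$ in $B(0,2)$ with zero boundary values. It has a positive minimum on the closed unit ball. Since $(-\Delta+R^{-2})\chi_0\ge\phi$, comparison on $B(x_0,2R)$ gives $\chi_0\ge R^{2-d}\zeta((\cdot-x_0)/R)$. Consequently

$$\phi\le cR^{-2}\chi_0,\qquad |\Delta\chi_0|\le cR^{-2}\chi_0,\qquad \int|\Delta\chi_0|\le2. \tag{2.6}$$

Thus $\Delta\chi_0=q\chi_0$ with $|q|\le cR^{-2}$. Harnack's inequality [12, Theorem 8.20] gives $\chi_0(x)\le c\chi_0(y)$ for $|x-y|\le3R$. By Lemma 2.1 and (2.6), the function $H=|D^2\chi_0|^2/\chi_0$ satisfies

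$$\int H\le c\int\frac{(\Delta\chi_0)^2}{\chi_0}\le cR^{-2}\int|\Delta\chi_0|\le cR^{-2}.$$

Now set $\chi=\eta_R*\chi_0$ and $\nu=V\chi_0$. Harnack's inequality shows that $\chi$ and $\chi_0$ are comparable and that $|\nabla\chi|\le|\nabla\eta_R|*\chi_0\le c\chi/R$. This proves (2.3) and (2.4). Convolving the equation and the first inequality of (2.6) with $\eta_R$ gives (2.2). The Schwarz inequality applied to $D^2\chi=\eta_R*D^2\chi_0$ gives (2.5). ■

Choose a vertex $x_T$ of each element $T$.

**LEMMA 2.3.** *If $w\in S^h$, $\chi\in C^2$ and $\rho=\chi w-I(\chi w)$, then*

$$|\rho|_T+|\nabla\rho|_T\le c\left(|\nabla\chi|_T|\nabla w|_T+|D^2\chi|_T|w|_T\right). \tag{2.7}$$

*Proof.* Let $L$ be the linear Taylor polynomial of $\chi$ at $x_T$. Since $I$ reproduces $w$ and $L$, we have on $T$

$$\rho=(1-I)\left[(\chi-\chi(x_T))(w-w(x_T))+w(x_T)(\chi-L)\right].$$

The $C^1(T)$ norm of the bracket is bounded by the right side of (2.7), and $I$ is bounded on $C^1(T)$. ■

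Let $T^*$ be the union of the elements that meet $T$. Given $w\in S_0^h$, define

$$e_T=\left(\int_{T^*}|\nabla w|^2+\sigma w^2\right)^{1/2}.$$

The inverse inequalities and the Schwarz inequality give, for Lipschitz $v$,

$$\tau|\nabla w|_T\le ce_T,\qquad |a_T(w,v)|\le c\tau e_T\left(|v|_T+|\nabla v|_T\right). \tag{2.8}$$

Given also $\lambda\ge0$, call $T$ *flat* if $|w|_T>\gamma_0(\lambda+|\nabla w|_T)$. The values and coefficients of $w$ on $T$ differ from one another by at most $c|\nabla w|_T$. We can therefore fix $\gamma_0=\gamma_0(d,k,\theta)$ so that:

$$\text{on a flat } T,\text{ all values and coefficients of } w \text{ have one sign and modulus at least } \tfrac12|w|_T>\lambda. \tag{2.9}$$

An element that meets $\partial\Omega$ is never flat.

A *functional on $T$* is a linear functional $\ell$ on $S_0^h$ that depends only on $v|_T$. Its norm $\|\ell\|$ is taken with respect to $|v|_T$.

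**LEMMA 2.4.** *Let $w\in S_0^h$, $\lambda\ge0$ and $\gamma\ge1$. Suppose that $a(w,v)=\sum_T\ell_T(v)$ for all $v\in S_0^h$, where $\ell_T$ is a functional on $T$. Suppose that for flat $T$,*

$$\ell_T(w)\le-\gamma^{-1}\|\ell_T\|\,|w|_T, \tag{2.10}$$

*and that for all other $T$,*

$$\|\ell_T\|\le\gamma\tau(e_T+\tau\lambda),\qquad \ell_T(w)\le\gamma\tau\lambda(e_T+\tau\lambda). \tag{2.11}$$

*Then $\|w\|_\infty\le c\lambda$, where $c$ depends only on $d,k,\theta$ and $\gamma$.*

*Proof.* The parameters $R\ge2$ and $\kappa\le R^{-2}$ will be fixed at the end. Until then $c$ is independent of both, while $c_R$ may depend on $R$.

Extend $w$ by zero to a Lipschitz function on a torus of period $\operatorname{diam}\Omega+100R$. Let $M$ be the maximum of $N_R*w^2$, attained at $x_0$. Since $N_1$ is positive near the origin, a covering argument gives

$$\int_{B(y,3R)}w^2\le cR^dM\qquad\text{for all } y. \tag{2.12}$$

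Apply Lemma 2.2 with this $x_0$, taking for $\Sigma$ the union of the elements that are not flat. Put

$$\chi_T=\chi(x_T),\qquad E=\int\chi\left(|\nabla w|^2+\sigma w^2\right).$$

From (2.4), (2.3) and (2.2), respectively, we get

$$\sum_T\chi_Te_T^2\le cE,\qquad \sum_{T\text{ not flat}}\chi_T\le c/\kappa,\qquad \tau^2M\le c(E+M). \tag{2.13}$$

We estimate $a(w,\chi w)$ from both sides.

*Lower bound.* Integration by parts and (2.2) give

$$a(w,\chi w)=E-\frac12\int w^2\Delta\chi=E+\frac M2-\frac12\int\nu\,(\eta_R*w^2).$$

A point $y$ in the support of $\nu$ lies within distance 1 of an element $T$ with $|w|_T\le\gamma_0(\lambda+|\nabla w|_T)$. Integrating $\nabla w$ along segments and using the inverse inequalities, we find

$$\sup_{B(y,R)}w^2\le c\lambda^2+c_R\int_{B(y,3R)}|\nabla w|^2 .$$

Multiply by $\nu(y)$ and integrate. By (2.3) and (2.4), the result is at most $c\lambda^2+c_R\kappa E$. Thus

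$$a(w,\chi w)\ge E+\frac M2-c\lambda^2-c_R\kappa E. \tag{2.14}$$

*Upper bound.* Put $v=I(\chi w)\in S_0^h$ and $\rho=\chi w-v$, so that

$$a(w,\chi w)=a(w,\rho)+\sum_T\ell_T(v).$$

By (2.4), (2.5), the inequality $|w|_T^2\le c\int_Tw^2$ and (2.12),

$$\sum_T\frac{|D^2\chi|_T^2\,|w|_T^2}{\chi_T}\le c\int H(y)\,R^{-d}\int_{B(y,3R)}w^2\,dx\,dy\le cR^{-2}M .$$

Together with (2.4), (2.7), (2.8) and (2.13), this gives

$$a(w,\rho)\le c\sum_T\left(\frac{\chi_Te_T^2}{R}+\tau e_T|D^2\chi|_T|w|_T\right)\le\frac cR\left(E+\tau\sqrt{EM}\right)\le\frac cR(E+M). \tag{2.15}$$

On $T$ we have $v-\chi_Tw=I((\chi-\chi_T)w)$. Hence

$$\ell_T(v)\le\chi_T\left(\ell_T(w)+\frac cR\|\ell_T\|\,|w|_T\right).$$

If $T$ is flat and $R$ is large enough, the right side is nonpositive by (2.10). If $T$ is not flat, then $\tau|w|_T\le c(e_T+\tau\lambda)$ by (2.8), and (2.11) yields

$$\ell_T(v)\le c\chi_T\left(\tau\lambda(e_T+\tau\lambda)+R^{-1}(e_T+\tau\lambda)^2\right)\le c\chi_T\left(R^{-1}e_T^2+R\tau^2\lambda^2\right).$$

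Summing with the help of (2.13), we obtain

$$\sum_T\ell_T(v)\le cR^{-1}E+cR\kappa^{-1}\tau^2\lambda^2. \tag{2.16}$$

*Conclusion.* Relations (2.14)–(2.16) imply

$$E+\frac M2\le\left(\frac cR+c_R\kappa\right)(E+M)+cR\kappa^{-1}\tau^2\lambda^2 .$$

Fix first $R$ and then $\kappa$ so that $c/R+c_R\kappa\le1/4$. Both choices depend only on $d,k,\theta,\gamma$. Then $E+M\le c\tau^2\lambda^2$, and the last inequality in (2.13) gives $M\le c\lambda^2$. Finally, (2.12) gives $|w|_T^2\le c\int_Tw^2\le cR^dM$ for every $T$. ■

**THEOREM 2.5.** *Assume (1.1), with any $h>0$. Let $w\in S^h$ and $\lambda\ge0$. Suppose that $|w_i|\le\lambda$ at all boundary nodes, and that*

$$w_i\,a(w,\varphi_i)\le0\quad\text{at every interior node where } |w_i|>\lambda. \tag{2.17}$$

*Then $\|w\|_\infty\le c\lambda$.*

*In particular, if $Z$ is any set of nodes containing the boundary nodes, and $a(w,\varphi_i)=0$ for all $x_i\notin Z$, then*

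$$\|w\|_\infty\le c\max_{x_i\in Z}|w_i| .$$

*Proof.* Scale to $h=1$. Let $r$ be the sum of $w_i\varphi_i$ over the boundary nodes, so that $\|r\|_\infty\le c\lambda$. We apply Lemma 2.4 to $y=w-r\in S_0^h$; flatness and $e_T$ now refer to $y$.

Put $m_i=a(w,\varphi_i)$. Assign each interior node to one element containing it, written $i\to T$, and define

$$\ell_T(v)=\sum_{i\to T}m_iv_i-a_T(r,v).$$

Then $a(y,v)=\sum_T\ell_T(v)$ on $S_0^h$.

If $i\to T$, the support of $\varphi_i$ lies in $T^*$, so $|m_i|\le c\tau(e_T+\tau\lambda)$. By (2.17), $m_iy_i\le\lambda|m_i|$. Moreover $|a_T(r,v)|\le c\tau^2\lambda|v|_T$ and $|a_T(r,y)|\le c\tau\lambda e_T$. These inequalities prove (2.11).

A flat element does not meet $\partial\Omega$, so $r=0$ on it. There (2.9) and (2.17) give

$$\ell_T(y)=-\sum_{i\to T}|m_i||y_i|\le-\frac12|y|_T\sum_{i\to T}|m_i| .$$

Since $\|\ell_T\|\le c\sum_{i\to T}|m_i|$ on such an element, (2.10) follows. ■

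## 3. Restricted Range Projection

Let $F$ be a linear functional on $S_0^h$, and let $u^h$ minimize

$$J(v)=\tfrac12a(v,v)-F(v) \tag{3.1}$$

over $K$. For sets of kind (B) we first need multipliers attached to single elements.

Let $b$ be the sum of the piecewise linear hat functions of all interior vertices, and let $b_T$ be the sum over the interior vertices of $T$ only. Then $b_T\ge0$ is supported in $T^*$ and equals $b$ on $T$. If $T$ has no boundary vertex, then $b=1$ on $T$. Otherwise, by (1.2), its boundary vertices span a face contained in $\partial\Omega$, and each $x\in T$ lies within distance $hb(x)$ of this face. In either case,

$$|v(x)|\le c|v|_T\,b(x)\qquad\text{for } x\in T,\ v\in S_0^h. \tag{3.2}$$

**LEMMA 3.1.** *If $K$ is of kind (B), there are functionals $m_T$ on $T$ such that:*

(i) *$a(u^h,v)-F(v)=\sum_Tm_T(v)$ for all $v\in S_0^h$;*

(ii) *$m_T(u^h-z)\le0$ for all $z\in K$;*

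(iii) *$m_T(v)\ge0$ whenever $v\ge0$ on $T$, and $\|m_T\|\le c\,m_T(b_T)$.*

*Proof.* The set $K$ is the intersection of the convex sets $K_T=\{v\in S_0^h:v\ge g\text{ on }X\cap T\}$. By (3.2), $u^h+b$ is an interior point of all of them. The normal cone of the intersection is therefore the sum of the normal cones [23, Corollary 23.8.1]. This gives (i), with $m_T(v-u^h)\ge0$ for all $v\in K_T$, and (ii) follows.

If $v\ge0$ on $T$, then $u^h+v\in K_T$, so $m_T(v)\ge0$. This and (3.2) imply $|m_T(v)|\le c|v|_T\,m_T(b_T)$ for all $v\in S_0^h$. ■

The next theorem is a uniform counterpart of the energy estimates in [10] and [13, Lemma 4.4].

**THEOREM 3.2.** *Let $K$ be of kind (A) or (B), and let $u^h$ minimize (3.1) over $K$. Suppose that $p\in S_0^h$ and $\mu\in L^\infty(\Omega)$ satisfy*

$$a(p,v)=F(v)+\int_\Omega\mu v\qquad\text{for all } v\in S_0^h. \tag{3.3}$$

*Suppose that $\lambda\ge0$ has the following properties:*

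(a) *$\|z-p\|_\infty\le\lambda$ for some $z\in K$;*

(b) *$h^2\|\mu\|_\infty\le(1+\sigma h^2)\lambda$;*

(c) *$\max_T(u^h-p)\ge-\lambda$ whenever $T\cap\{\mu>0\}$ has positive measure, and $\min_T(u^h-p)\le\lambda$ whenever $T\cap\{\mu<0\}$ has positive measure.*

*Then $\|u^h-p\|_\infty\le c\lambda$.*

*Proof.* Scale to $h=1$, which replaces $\mu$ by $h^2\mu$. Put $w=u^h-p$ and $r=z-p$. After multiplying $\lambda$ by a constant, we may assume also that $|r_i|\le\lambda$ for all $i$. By (3.3),

$$a(w,v)=\left[a(u^h,v)-F(v)\right]-\sum_T\int_T\mu v. \tag{3.4}$$

Conditions (2.10) and (2.11) are preserved, with a larger $\gamma$, when two functionals on $T$ are added. We may therefore check them separately for the two parts of (3.4).

*The term containing $\mu$.* On a flat element, (2.9) and (c) show that $\mu w\ge0$ almost everywhere. Hence $-\int_T\mu w\le-\frac12|w|_T\int_T|\mu|$, which gives (2.10). On any other element, (b) and (2.8) give

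$$\int_T|\mu|\le c\tau^2\lambda,\qquad \int_T|\mu w|\le c\tau^2\lambda(\lambda+|\nabla w|_T)\le c\tau\lambda(e_T+\tau\lambda).$$

This is (2.11).

*The bracket, for kind (A).* At interior nodes put

$$m_i=a(u^h,\varphi_i)-F(\varphi_i)=a(w,\varphi_i)+\int\mu\varphi_i .$$

Split the bracket into the functionals $\sum_{i\to T}m_iv_i$, as in Theorem 2.5. For $i\to T$ we have $|m_i|\le c\tau(e_T+\tau\lambda)$. Replacing the single coefficient $u_i^h$ by $z_i$ gives another element of $K$, so optimality implies $m_i(w_i-r_i)\le0$. Therefore $m_iw_i\le\lambda|m_i|$, and (2.11) holds. On a flat element, $w_i-r_i$ is nonzero and has the sign of $w_i$. Hence $m_iw_i\le-\frac12|m_i||w|_T$, and (2.10) holds.

*The bracket, for kind (B).* Use the functionals of Lemma 3.1. Since all of them are nonnegative on $b_T$,

$$\|m_T\|\le c\,m_T(b_T)\le c\sum_{T'}m_{T'}(b_T)=c\left(a(w,b_T)+\int\mu b_T\right)\le c\tau(e_T+\tau\lambda). \tag{3.5}$$

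By (ii), $m_T(w)\le m_T(r)\le\lambda\|m_T\|$. This proves (2.11).

Now let $T$ be flat, so that $b_T=1$ on $T$. If $w>0$ on $T$, then $\min_T(w-r)>0$ and

$$0\ge m_T(w-r)\ge\min_T(w-r)\;m_T(b_T),$$

so $m_T=0$. If $w<0$ on $T$, then $m_T(w)\le-\frac12|w|_T\,m_T(b_T)$. In both cases (2.10) follows from (iii).

Lemma 2.4 now gives the conclusion. ■

**COROLLARY 3.3.** *Estimate (1.3) holds for every set of kind (A) or (B).*

*Proof.* Take $F=a(v,\cdot)$, $p=v$ and $\mu=0$ in Theorem 3.2. ■

**COROLLARY 3.4.** *Let $K$ and $K'$ be of kind (A), for the same basis, with projections $P$ and $P'$. Suppose that corresponding bounds are equal or differ by at most $\delta$. Then for all $v,v'\in S_0^h$,*

$$\|Pv-P'v'\|_\infty\le c\left(\|v-v'\|_\infty+\delta\right).$$

*Proof.* Put $u=Pv$, $u'=P'v'$, $w=(u-v)-(u'-v')$ and $\lambda=\delta+\max_i|v_i-v_i'|$. If $w_i>\lambda$, then $u_i>u_i'+\delta$, and therefore $u_i>g_i$ and $u_i'<f_i'$. Optimality gives

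$$a(u-v,\varphi_i)\le0\le a(u'-v',\varphi_i),$$

so $a(w,\varphi_i)\le0$. The case $w_i<-\lambda$ is symmetric. Apply Theorem 2.5. ■

Two constant bounds can also be imposed at every point, provided the comparison function varies little from one element to the next.

**COROLLARY 3.5.** *Assume (1.2). Let $K=\{v\in S_0^h:\alpha\le v\le\beta\text{ on }\Omega\}$, where $\alpha\le0\le\beta$ and $\delta=\beta-\alpha>0$. There is $c_0=c_0(d,k,\theta)>0$ such that*

$$\|v-Pv\|_\infty\le c\|v-z\|_\infty \tag{3.6}$$

*whenever $v\in S_0^h$, $z\in K$, $h\|\nabla z\|_\infty\le\delta/8$ and $\|v-z\|_\infty\le c_0\delta$.*

*Proof.* By (3.2), the function $(\alpha+\beta)b/2$ is interior to all the sets $\{v\ge\alpha\text{ on }T\}$ and $\{v\le\beta\text{ on }T\}$. The proof of Lemma 3.1 therefore gives nonnegative functionals for the lower bound and nonpositive functionals for the upper bound.

Suppose first that $\|Pv-z\|_\infty\le\delta/4$. The oscillation of $Pv$ on each $T^*$ is then at most $7\delta/8$. Hence one of the two families vanishes on all elements of $T^*$, and (3.5) holds for the other family, with a change of sign if necessary. The remaining steps of Theorem 3.2 apply to each family separately and give (3.6).

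In general, put $v_t=z+t(v-z)$ for $0\le t\le1$. The function $n(t)=\|Pv_t-z\|_\infty$ is continuous, and $n(0)=0$. By the case just treated, $n(t)\le\delta/4$ implies $n(t)\le(c+1)c_0\delta\le\delta/8$ when $c_0$ is small. Hence $n(1)\le\delta/8$, and that case applies to $v$. ■

## 4. Solution and Gradient Error

We now fix $\Omega$, $\sigma$, $d\ge2$ and $F\in H^{-1}(\Omega)$. We let $h\to0$ through grids satisfying (1.1) with a fixed $\theta$, and we use the Lagrange basis.

Let $u^*$ minimize (3.1) over the functions in $H_0^1(\Omega)$ with $g\le v\le f$. We suppose that $u^*$ is continuous on $\bar\Omega$, vanishes on $\partial\Omega$, and satisfies the bounds at every point of $\Omega$. We also suppose that it has a multiplier $\mu\in L^\infty(\Omega)$:

$$a(u^*,v)=F(v)+\int_\Omega\mu v\qquad\text{for all } v\in H_0^1(\Omega), \tag{4.1}$$

where $u^*=g$ almost everywhere on $\{\mu>0\}$ and $u^*=f$ almost everywhere on $\{\mu<0\}$.

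If $\mu=0$, then $u^*$ solves a linear equation and the discrete constraint serves to preserve its bounds. Otherwise we have an obstacle problem.

Let $u^h$ minimize (3.1) over the functions in $S_0^h$ that satisfy the constraint in the table. Put $L_h=|\log h|$ if $k=1$, and $L_h=1$ if $k\ge2$. An entry $s$ in the last two columns means that $\|u^*-u^h\|_\infty$, respectively $\|\nabla(u^*-u^h)\|_\infty$, is $O(L_hh^s)$.

| Result | Multiplier | Discrete constraint | Solution | Gradient |
|---|---|---|---|---|
| 1 | $\mu=0$ | $g\le v\le f$ on a set $X$ of interior nodes | $k+1$ | $k$ |
| 2 | $\mu=0$ | $v\ge g$ on a set $X\subset\Omega$ | $k+1$ | $k$ |
| 3 | $\mu=0$ | $\alpha\le v\le\beta$ on $\Omega$ | $k+1$ | $k$ |
| 4 | $\mu\in L^\infty$ | $g\le v\le f$ on a set $X$ of interior nodes | 2 | 1 |
| 5 | $\mu\in L^\infty$ | $v\ge g$ on a set $X\subset\Omega$ | 2 | 1 |

These exponents are those of interpolation for the regularity assumed below.

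**Assumptions**

In all five cases we assume:

$$\text{the grids extend, with (1.1), to a fixed convex polyhedron } D \text{ containing } \bar\Omega \text{ in its interior.} \tag{4.2}$$

The individual results require in addition:

1. $u^*\in W^{k+1,\infty}$.
2. $u^*\in W^{k+1,\infty}$, $f=+\infty$, and (1.2).
3. $u^*\in W^{k+1,\infty}$, (1.2), and constant bounds $g=\alpha\le0\le\beta=f$ with $\alpha<\beta$.
4. $u^*,g\in W^{2,\infty}$, either $f\in W^{2,\infty}$ or $f=+\infty$, and $X\cup\partial\Omega$ meets every element.
5. $u^*,g\in W^{2,\infty}$, $f=+\infty$, (1.2), and $X\cup\partial\Omega$ meets every element.

Let $p\in S_0^h$ be the unconstrained Ritz projection of $u^*$, and put

$$\varepsilon=h\|\nabla(u^*-Iu^*)\|_\infty .$$

Then $\varepsilon=O(h^{k+1})$ in cases 1–3, and $\varepsilon=O(h^2)$ in cases 4 and 5. By (4.1), $p$ satisfies (3.3). Since $u^*-Iu^*$ vanishes at the vertices and on $\partial\Omega$, the argument for (3.2) gives

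$$|u^*-Iu^*|\le\varepsilon,\qquad\text{and under (1.2),}\qquad |u^*-Iu^*|\le\varepsilon b. \tag{4.3}$$

The following lemma combines Theorem 2.5 with the extension argument of Schatz [24]. It is the only place where (4.2) is used.

**LEMMA 4.1.** *Under (4.2), $\|u^*-p\|_\infty=O(L_h\varepsilon)$.*

*Proof.* Extend $u^*$ by zero, and let $\tilde p$ be its Ritz projection on $D$. For small $h$, the interior estimate of Schatz and Wahlbin [25, Section 5] states that

$$\|u^*-\tilde p\|_{L^\infty(\Omega)}\le C\left(L_h\|u^*-Iu^*\|_{L^\infty(D)}+\|u^*-\tilde p\|_{L^2(D)}\right),$$

with $C$ independent of $h$ and $u^*$. Since $D$ is convex, the usual duality argument [9] bounds the last term by $Ch\|u^*-Iu^*\|_{H^1(D)}\le C\varepsilon$. Thus the left side is $O(L_h\varepsilon)$.

On $\Omega$, the function $w=\tilde p-p$ satisfies $a(w,\varphi_i)=0$ at all interior nodes and equals $\tilde p-u^*$ on $\partial\Omega$. Theorem 2.5 gives $\|w\|_\infty=O(L_h\varepsilon)$. ■

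In each case the gradient estimate follows from the solution estimate, by the inverse inequality applied to $u^h-Iu^*$. It remains to prove the solution estimates.

*Proof of Results 1 and 2.* Take $z=Iu^*$ in case 1 and $z=Iu^*+\varepsilon b$ in case 2. By (4.3) and Lemma 4.1,

$$z\in K,\qquad \|z-p\|_\infty\le2\varepsilon+\|u^*-p\|_\infty=O(L_h\varepsilon). \tag{4.4}$$

Since $\mu=0$, we have $u^h=Pp$. Apply Corollary 3.3. ■

*Proof of Result 3.* For small $h$, the number $t=2\varepsilon/(\beta-\alpha)$ is at most 1. Put

$$z=(1-t)Iu^*+t(\alpha+\beta)b/2 .$$

Using (4.3), $0\le b\le1$ and $\alpha\le0\le\beta$, we see that $z-\alpha$ and $\beta-z$ are both at least $-\varepsilon b+t(\beta-\alpha)b/2=0$. Hence $z\in K$. Moreover $\|z-Iu^*\|_\infty\le c\varepsilon$, so that $\|z-p\|_\infty=O(L_h\varepsilon)$ and $h\|\nabla z\|_\infty\to0$. For small $h$, Corollary 3.5 applies to $u^h=Pp$. ■

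*Proof of Results 4 and 5.* We verify the hypotheses of Theorem 3.2 with $\lambda=O(L_hh^2)$. Hypothesis (a) follows from (4.4), with the same two choices of $z$. Hypothesis (b) is immediate.

For (c), suppose that $T\cap\{\mu>0\}$ has positive measure. The nonnegative function $u^*-g$ then vanishes, together with its gradient, at an interior point of $T$. Taylor's formula gives

$$|u^*-g|_T\le ch^2|D^2(u^*-g)|_T ,$$

as in [13, (5.10)]. If $T$ meets $\partial\Omega$, then $u^h-p$ has a zero in $T$. Otherwise $T$ contains a point of $X$, and at this point

$$u^h-p\ge(g-u^*)+(u^*-p)\ge-O(L_hh^2).$$

The upper bound is handled in the same way. Hence $\|u^h-p\|_\infty=O(L_hh^2)$, and Lemma 4.1 completes the proof. ■

**REMARK 4.2.** Without (4.2), the proofs of Results 1, 2, 4 and 5 still give

$$\|u^*-u^h\|_\infty\le c\|u^*-p\|_\infty+O(h^s),$$

where $s$ is the solution exponent in the table.

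**REMARK 4.3.** Result 5 gives a uniform control error for a dual approximation in the sense of [13]. For $F\in L^\infty$, consider minimizing $\frac12\int|U|^2$ over vector fields with $\operatorname{div}U+F\le0$. The Lagrange dual problem is to maximize $-J(v)$, with $\sigma=0$, over nonnegative $v\in H_0^1$. The optimal control is $U^*=\nabla u^*$. Maximizing over the nonnegative elements of $S_0^h$ produces the control $U^h=\nabla u^h$. Under (1.2), (4.2) and $u^*\in W^{2,\infty}$, we obtain $\|U^h-U^*\|_\infty=O(L_hh)$.

Finally, we show that the supremum norm on the derivatives in Result 1 cannot in general be replaced by an integral norm. Christof and Meyer [7] gave counterexamples of a related kind for obstacle problems. In the example below the exact multiplier is zero.

**PROPOSITION 4.4.** *Divide $\Omega=(0,1)^2$ into squares of side $h=1/n$, with $n$ odd, and cut them by parallel diagonals. Let $k=1$, $\sigma=0$, $K=\{v\in S_0^h:v\ge0\}$ and $1\le q<\infty$. For all large $n$ there is a nonzero, nonnegative $u\in C_0^\infty(\Omega)$ whose energy projection $u^h$ onto $K$ satisfies*

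$$\|u-u^h\|_{L^1}\ge c\,\frac{h^{2-2/q}}{|\log h|}\,\|u\|_{W^{2,q}} .$$

*Proof.* Let $u$ be a fixed nonnegative bump function, positive at its center, rescaled to have support in the disc of radius $h/4$ about the center of $\Omega$. Then $\int u\le ch^2$ and $\|u\|_{W^{2,q}}\le ch^{2/q-2}$.

Number the corners of the central square cyclically, so that its diagonal joins $x_1$ and $x_3$. Integration by parts gives

$$a(u,v)=s\,(v_1-v_2+v_3-v_4)\qquad\text{for } v\in S_0^h,$$

where $s>0$ is independent of $h$.

The stiffness matrix is the five point matrix, which is invariant under reflection in the two midlines of $\Omega$. The nodal values of the Ritz projection $p$ of $u$ are therefore odd under both reflections. Hence $\int p=0$ and $a(p,p)=-4sp_2$. Since $s=a(p,\varphi_1)\le2a(p,p)^{1/2}$, we get $p_2\le-s/16$.

The function $w=u^h-p$ thus satisfies $w_2\ge s/16$, and $a(w,\varphi_i)\ge0$ at all interior nodes. Define $G\in S_0^h$ by $a(G,v)=v_2$ for all $v\in S_0^h$. The maximum principle for the five point matrix gives $G\ge0$ and $w\ge w_2G/G_2$. The discrete Sobolev inequality $\|v\|_\infty^2\le c|\log h|\,a(v,v)$ [4, Section 4.9] gives $G_2=a(G,G)\le c|\log h|$.

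Let $Q(\xi_1,\xi_2)=\xi_1(1-\xi_1)\xi_2(1-\xi_2)$. The five point formula is exact for $Q$, so

$$a(IQ,\varphi_i)=-h^2\Delta Q(x_i)\le h^2=\int\varphi_i .$$

It follows that $\int G\ge a(IQ,G)=Q(x_2)\ge c$. Therefore

$$\int(u^h-u)=\int w-\int u\ge\frac{c}{|\log h|}$$

for small $h$. Combining this with the bound on $\|u\|_{W^{2,q}}$ proves the assertion. ■

## References

1. Baiocchi C.: Estimations d'erreur dans $L^\infty$ pour les inéquations à obstacle. *Lecture Notes in Math.* **606** (1977) 27–34.
2. Barrenechea G. R., Chaumont-Frelet T.: An Aubin-Nitsche lemma for a positivity-preserving finite element method. arXiv:2606.21560 (2026).
3. Barrenechea G. R., Georgoulis E. H., Pryer T., Veeser A.: A nodally bound-preserving finite element method. *IMA J. Numer. Anal.* **44** (2024) 2198–2219.
4. Brenner S. C., Scott L. R.: The mathematical theory of finite element methods, 3rd ed. New York 2008 Springer.
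5. Brezzi F., Hager W. W., Raviart P. A.: Error estimates for the finite element solution of variational inequalities. Part I. *Numer. Math.* **28** (1977) 431–443.
6. Christof C.: $L^\infty$-error estimates for the obstacle problem revisited. *Calcolo* **54** (2017) 1243–1264.
7. Christof C., Meyer C.: A note on a priori $L^p$-error estimates for the obstacle problem. *Numer. Math.* **139** (2018) 27–45.
8. Ciarlet P. G., Raviart P. A.: Maximum principle and uniform convergence for the finite element method. *Comput. Methods Appl. Mech. Engrg.* **2** (1973) 17–31.
9. Ciarlet P. G.: The finite element method for elliptic problems. Amsterdam 1978 North-Holland.
10. Falk R. S.: Error estimates for the approximation of a class of variational inequalities. *Math. Comp.* **28** (1974) 963–971.
11. Gianazza U., Savaré G., Toscani G.: The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation. *Arch. Ration. Mech. Anal.* **194** (2009) 133–220.
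12. Gilbarg D., Trudinger N. S.: Elliptic partial differential equations of second order, 2nd ed. Berlin 1983 Springer.
13. Hager W. W.: Convex control and dual approximations. Part II. *Control and Cybernetics* **8** (1979), No. 2.
14. Hildebrandt S., Widman K.-O.: Some regularity results for quasilinear elliptic systems of second order. *Math. Z.* **142** (1975) 67–86.
15. Höhn W., Mittelmann H. D.: Some remarks on the discrete maximum-principle for finite elements of higher order. *Computing* **27** (1981) 145–154.
16. Jüngel A., Matthes D.: The Derrida-Lebowitz-Speer-Spohn equation: existence, nonuniqueness, and decay rates of the solutions. *SIAM J. Math. Anal.* **39** (2008) 1996–2015.
17. Kirby R. C., Shapero D.: High-order bounds-satisfying approximation of partial differential equations via finite element variational inequalities. *Numer. Math.* **156** (2024) 927–947.
18. Leykekhman D., Li B.: Weak discrete maximum principle of finite element methods in convex polyhedra. *Math. Comp.* **90** (2021) 1–18.
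19. Mosco U., Strang G.: One-sided approximation and variational inequalities. *Bull. Amer. Math. Soc.* **80** (1974) 308–312.
20. Natterer F.: Über die punktweise Konvergenz finiter Elemente. *Numer. Math.* **25** (1975) 67–77.
21. Nitsche J.: $L_\infty$-convergence of finite element approximations. *Lecture Notes in Math.* **606** (1977) 261–274.
22. Nitsche J., Schatz A. H.: Interior estimates for Ritz-Galerkin methods. *Math. Comp.* **28** (1974) 937–958.
23. Rockafellar R. T.: Convex analysis. Princeton 1970 Princeton University Press.
24. Schatz A. H.: A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I. *Math. Comp.* **34** (1980) 77–91.
25. Schatz A. H., Wahlbin L. B.: Interior maximum norm estimates for finite element methods. *Math. Comp.* **31** (1977) 414–442.
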